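\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dBL}{d_{\textup{BL}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:}}
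\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{How fast must strong mixing be for robust estimators to fluctuate at the root-$n$ rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimator which is Lipschitz for the average distance between two samples is qualitatively robust. For independent data in a bounded space it fluctuates at most at the rate $n^{-1/2}$. We determine what remains of this for $\alpha$-mixing data. First let the sample space $\sZ$ be finite and $\alpha(m)\le|\sZ|^{-\varphi(m)}$ for $m\ge10$, where $\varphi(m)/m\ge1$ is nondecreasing. We find, up to absolute constants, the largest standard deviation over all finite $\sZ$ and all such processes, stationary or not. McDiarmid's inequality holds uniformly over this class if and only if $\sum_m\varphi(m)^{-1/2}<\infty$. For a fixed stationary process in $[0,1]^d$ with $\alpha(m)=O(\exp(-m^\gamma))$, the root-$n$ rate holds if $\gamma>2$ and can fail for every $\gamma<2$. For $1<\gamma<2$ the worst rate along subsequences is $n^{1/\gamma-1}$ up to logarithms, and geometric mixing guarantees no rate at all. For statistical operators which are Lipschitz in the bounded Lipschitz metric, and $d\ge3$, the best rate guaranteed by geometric mixing is $n^{-1/d}$. For such an operator the moving block bootstrap with block length $o(n^{1-2/d})$ is qualitatively robust, but the coverage of its standard intervals can tend to zero along a subsequence.
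\end{abstract}

\textbf{AMS:} 60E15, 60G10, 62G09, 62G35

\section{Introduction}

Strong mixing, also called $\alpha$-mixing, is one of the most common substitutes for independence in statistics and machine learning. Under a polynomial or geometric mixing rate, averages behave much as they do for independent data. Many estimators, however, are not close to averages, and what is known about them is a robustness property: rounding errors in all observations, or gross errors in a small fraction of them, have little effect. This property was formalized as qualitative robustness by \cite{Hampel1971}. Versions for stochastic processes can be found in \cite{BFY1987} and \cite{Zaehle2015}.

The distribution of an estimator is often approximated by a bootstrap, and for dependent data by the moving block bootstrap of \cite{Kuensch1989}. Qualitative robustness of bootstrap approximations was studied for i.i.d.\ data by \cite{CuevasRomo1993} and \cite{Christmann2013}. Our starting point is \cite{Strohriegl2017}, who treats $\alpha$-mixing processes in $[0,1]^d$ and estimators given by a uniformly continuous statistical operator. Her theorems concern the law of the estimator without any rescaling. That law and its bootstrap approximation both collapse to a point. Inference depends on how quickly they collapse. For differentiable operators this can be read off from limit theorems for the empirical process, see \cite{Buehlmann1994} and \cite{BeutnerZaehle2016}. We ask what follows from robustness and strong mixing alone.

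For independent data the answer is the inequality of \cite{McDiarmid1989}. If one observation can change the estimator by at most $1/n$, then its fluctuations are sub-Gaussian of order at most $n^{-1/2}$, on every sample space. This fact underlies the stability approach to learning theory of \cite{BousquetElisseeff2002}. It has been extended to dependent data under uniform mixing, absolute regularity and coupling conditions, see \cite{Rio2000}, \cite{Chazottes2007}, \cite{KontorovichRamanan2008}, \cite{Mohri2010} and \cite{DedeckerGouezel2015}. Under geometric $\alpha$-mixing, \cite{MPR2009} prove a Bernstein inequality for sums. We know of no bounded differences inequality in terms of the $\alpha$-mixing coefficients alone, and of no published counterexample.

We show that the critical mixing rate is neither polynomial nor geometric. It is $\exp(-m^2)$. There are three main results.
\begin{enumerate}
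\item Consider all finite sample spaces and all processes, not necessarily stationary, with $\alpha(m)\le|\sZ|^{-\varphi(m)}$ for $m\ge10$, where $\varphi(m)/m\ge1$ is nondecreasing. The largest standard deviation of a Lipschitz estimator has the exact order
\[
n^{-1/2}\Big(1+\sum_{m:\ \varphi(m)\le n}\varphi(m)^{-1/2}\Big).
\]
\item For a fixed stationary process in $[0,1]^d$ with mixing rate $\exp(-m^\gamma)$, $\gamma>1$, the worst rate along subsequences is $n^{\max(1/\gamma,1/2)-1}$ up to logarithms. For $\gamma=1$ it can be slower than any prescribed null sequence.
\item Permutation invariance does not restore the root-$n$ rate. For Lipschitz statistical operators on $[0,1]^d$, $d\ge3$, geometric mixing guarantees the rate $n^{-1/d}$ and nothing better. For i.i.d.\ data only the bias can be that large. Under strong mixing the curse of dimensionality reaches the random error as well, and the block bootstrap with block length $o(n^{1-2/d})$ can miss it.
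\end{enumerate}

The closest earlier result is that of \cite{Martin1974}, who shows that a stationary finite-state process with a superexponential mixing rate is isomorphic to a Bernoulli shift; see \citet[Section 2.7]{Bradley2005} for the background. That is a qualitative property, and all stationary examples below are codings of i.i.d.\ sequences. Like Martin, we obtain upper bounds by weighing $\alpha(m)$ against the number of possible samples. We combine this with a doubling recursion of the kind used for $\rho$-mixing sums by \cite{Ibragimov1975}. The main work lies in the lower bounds, which hide overlapping checksums in the data. That strong mixing is compatible with hidden deterministic constraints is known from \cite{BDS1996}. Our checksums are concealed by the classical bound for bilinear character sums, as in the inner product construction of \cite{ChorGoldreich1988}.

Section \ref{sec:main} introduces the class of estimators. Section \ref{sec:finite} contains the result for finite sample spaces. Section \ref{sec:cube} contains the results for processes in $[0,1]^d$ and their consequences for the bootstrap. The proofs are collected in Section \ref{sec:proofs}.

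\section{Fluctuations of robust estimators}\label{sec:main}

The sample space $(\sZ,d_\sZ)$ is either a finite set with at least two elements and the discrete metric, or $[0,1]^d$ with the maximum metric. In both cases $d_\sZ\le1$. We write $\M(\sZ)$ for the set of Borel probability measures on $\sZ$. The bounded Lipschitz metric is
\[
\dBL(P,Q)=\sup\Big\{\Big|\int f\,dP-\int f\,dQ\Big|:\ \|f\|_\infty+\operatorname{Lip}(f)\le1\Big\}.
\]
The mixing coefficients of a process $(Z_i)_{i\in\N}$ are
\[
\alpha(m)=\sup\big\{|\Pr(A\cap B)-\Pr(A)\Pr(B)|:\ k\in\N,\ A\in\sigma(Z_i,i\le k),\ B\in\sigma(Z_i,i\ge k+m)\big\}.
\]
Stationarity always means strict stationarity. The symbol $S_n$ denotes both an estimator $S_n:\sZ^n\to\R$ and the random variable $S_n(Z_1,\dots,Z_n)$.

\begin{definition}[Lipschitz robustness]\label{def}
An estimator $S_n$ is called Lipschitz robust if
\begin{equation}\label{eq:lip}
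|S_n(z)-S_n(z')|\le\frac1n\sum_{i=1}^n d_\sZ(z_i,z_i')\qquad\text{for all }z,z'\in\sZ^n.
\end{equation}
A statistical operator $S:\M(\sZ)\to\R$ is called Lipschitz if $|S(P)-S(Q)|\le\dBL(P,Q)$ for all $P,Q\in\M(\sZ)$.
\end{definition}

If $S$ is Lipschitz and $\Pn$ is the empirical measure, then $S_n=S(\Pn)$ is Lipschitz robust. On a finite space, \eqref{eq:lip} is exactly the bounded differences condition with constants $1/n$.

Lipschitz robustness is a quantitative form of qualitative robustness. The right-hand side of \eqref{eq:lip} is at most $2d_n(z,z')$, where
\[
d_n(z,z')=\inf\big\{\varepsilon>0:\ \#\{i:d_\sZ(z_i,z'_i)\ge\varepsilon\}\le n\varepsilon\big\}
\]
is the metric of \cite{BFY1987}. Hence a change of the law of the sample by $\delta$, in the bounded Lipschitz metric over $(\sZ^n,d_n)$, changes the law of $S_n$ by at most $2\delta$.

\subsection{The exact mixing condition for finite sample spaces}\label{sec:finite}

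Let $\varphi:\N\to[1,\infty)$ be such that $\varphi(m)/m$ is nondecreasing. We consider processes with
\begin{equation}\label{eq:class}
\alpha(m)\le|\sZ|^{-\varphi(m)}\qquad\text{for all }m\ge10 .
\end{equation}
Taking $|\sZ|$ as the base makes the answer independent of the size of the sample space. Put
\[
\Lambda(x)=1+\sum_{m:\ \varphi(m)\le x}\varphi(m)^{-1/2}.
\]

\begin{theorem}\label{th:finite}
There is an absolute constant $c>0$ such that the following holds for every $\varphi$ as above and every $n\in\N$.
\begin{enumerate}
\item[(a)] For every finite $\sZ$, every process satisfying \eqref{eq:class} and every Lipschitz robust $S_n$,
\[
\Pr(|S_n-\E S_n|\ge t)\le2\exp\big(-c\,n\,t^2/\Lambda(n)^2\big),\qquad t>0 .
\]
\item[(b)] There are a finite $\sZ$, a process satisfying \eqref{eq:class} and a Lipschitz robust $S_n$ with
\[
\Var(S_n)\ge c\,\Lambda(n)^2/n .
\]
\end{enumerate}
\end{theorem}

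In part (b) the sample space and the process depend on $n$, and the process need not be stationary. For $\varphi(m)=m^\gamma$ the largest standard deviation is of order $n^{1/\gamma-1}$ if $1\le\gamma<2$, of order $n^{-1/2}\log n$ if $\gamma=2$, and of order $n^{-1/2}$ if $\gamma>2$. A sub-Gaussian tail bound implies a variance bound, so the theorem has the following immediate consequence.

\begin{corollary}\label{cor:iff}
For $\varphi$ as above the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\sum_{m}\varphi(m)^{-1/2}<\infty$.
\item[(ii)] There is $C<\infty$ such that $\Pr(|S_n-\E S_n|\ge t)\le2\exp(-nt^2/C)$ for all $n$ and $t>0$, all finite $\sZ$, all processes satisfying \eqref{eq:class} and all Lipschitz robust $S_n$.
\item[(iii)] $n\Var(S_n)$ is bounded over the same class.
\end{enumerate}
\end{corollary}

\subsection{Stationary processes in $[0,1]^d$ and the moving block bootstrap}\label{sec:cube}

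Now let $\sZ=[0,1]^d$. The lower bounds of this section hold for one stationary process, which does not change with $n$. They are stated for the concentration function
\[
\kappa(\xi;\delta)=\sup_{x\in\R}\Pr(|\xi-x|\le\delta).
\]
If $\kappa(S_n;\delta_n)$ is small, then $S_n$ is unlikely to be within $\delta_n$ of any given target. Such a statement cannot be explained by bias or by rare large values. By continuous marginals we mean that no coordinate of $Z_1$ has an atom.

\begin{theorem}\label{th:cube}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] Let $\alpha(m)\le A\exp(-a m^\gamma)$ for all $m$, where $A,a>0$ and $\gamma>1$. Stationarity is not needed. There is $c=c(A,a,\gamma,d)>0$ such that every Lipschitz robust $S_n$, $n\ge2$, satisfies $\Pr(|S_n-\E S_n|\ge t\,v_n)\le2e^{-ct^2}$ for all $t>0$, where
\[
v_n=\begin{cases}n^{-1/2},&\gamma>2,\\ n^{-1/2}(\log n)^{3/2},&\gamma=2,\\ n^{1/\gamma-1}(\log n)^{1/\gamma},&1<\gamma<2.\end{cases}
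\]
\item[(b)] Let $1\le\gamma<2$ and $\delta_n>0$. Assume $\delta_n\to0$ if $\gamma=1$, and $\delta_n=o(n^{1/\gamma-1}/\log n)$ if $\gamma>1$. Then there are a stationary process with continuous marginals and $\alpha(m)\le\exp(-m^\gamma)$ for $m\ge10$, and Lipschitz robust estimators $(S_n)_{n\in\N}$, such that
\[
\liminf_{n\to\infty}\kappa(S_n;\delta_n)=0 .
\]
\end{enumerate}
\end{theorem}

The estimators in part (b) use the order of the observations. The next theorem deals with estimators represented by a single statistical operator. Its first part is the classical rate of \cite{Dudley1969}, given for $\rho$-mixing data by \cite{FournierGuillin2015}. We include it because it shows that the second part is sharp.

\begin{theorem}\label{th:operator}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] For every stationary process with marginal law $P$ and $\sum_m\alpha(m)<\infty$, and every Lipschitz statistical operator $S$, we have $\E|S(\Pn)-S(P)|=O(n^{-1/d})$.
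\item[(b)] Let $0<\delta_n=o(n^{-1/d})$. Then there are a stationary process with continuous marginals and $\alpha(m)\le e^{-m}$ for $m\ge10$, and a Lipschitz statistical operator $S$, such that
\[
\liminf_{n\to\infty}\kappa(S(\Pn);\delta_n)=0 .
\]
\end{enumerate}
\end{theorem}

We turn to the moving block bootstrap in its circular form, with block length $b=b(n)\le n$. One draws $\lceil n/b\rceil$ independent uniform starting points, joins the blocks of length $b$ which begin there (with indices modulo $n$), and keeps the first $n$ values. Let $S_n^*$ be the estimator computed from these values. Given the data $z\in\sZ^n$, let $F_{n,z}^*$ be the distribution function of $S_n^*$ and $\sigma_n^*(z)$ its standard deviation.

If $S_n$ is Lipschitz robust, this bootstrap approximation is qualitatively robust under arbitrary contamination. Indeed, use the same starting points for two samples $z$ and $z'$. Each resampled index is uniform, so by \eqref{eq:lip} the two conditional laws of $S_n^*$ have bounded Lipschitz distance at most $2d_n(z,z')$. Nevertheless, the approximation can have the wrong order of magnitude.

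\begin{corollary}\label{cor:boot}
Let $d\ge1$ and $b(n)=o(n)$. There are a stationary process with continuous marginals and $\alpha(m)\le e^{-m}$ for $m\ge10$, Lipschitz robust estimators $(S_n)_{n\in\N}$, and a subsequence of sample sizes along which
\begin{enumerate}
\item[(i)] $\Pr(|S_n-\vartheta_n|\le u\,\sigma_n^*)\to0$ for every $u>0$ and every real sequence $(\vartheta_n)$;
\item[(ii)] $\displaystyle\liminf\ \inf_{z\in\sZ^n}\ \inf_{y\in\R}\ \sup_{x\in\R}\big|F^*_{n,z}(x+y)-\Pr(S_n\le x)\big|\ge\tfrac12$.
\end{enumerate}
If $d\ge3$ and $b(n)=o(n^{1-2/d})$, one can take $S_n=S(\Pn)$ for a Lipschitz statistical operator $S$.
\end{corollary}

By (ii), no data dependent recentring repairs the approximation. For $d\ge4$ the last assertion covers all block lengths $b(n)=O(n^{1/2-a})$, $a>0$, admitted in \citet[Theorem 2.7]{Strohriegl2017}, and our process and operator satisfy the assumptions made there. This does not contradict that theorem, which asserts robustness and not validity. The failure also differs from the familiar one for directionally differentiable functionals, see \cite{FangSantos2019}, where the root-$n$ scale is correct and the limit law is wrong.

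The estimators in our lower bounds are constructed for the purpose. They show what robustness and mixing can guarantee, and make no claim about a particular method used in practice. On the cube we do not determine the logarithmic factors. In particular, we leave open whether the root-$n$ rate holds there for $\gamma=2$.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section \ref{sec:finite}}

For a bounded random variable $\xi$, let $\tau(\xi)$ be the smallest $\sigma\ge0$ such that $\E e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. By the inequalities of H\"older, Hoeffding and Chernoff,
\[
\tau(\xi+\xi')\le\tau(\xi)+\tau(\xi'),\qquad \tau(\xi)\le\sup|\xi|,\qquad \Pr(|\xi-\E\xi|\ge t)\le2e^{-t^2/(2\tau(\xi)^2)} .
\]
The first lemma applies to both kinds of sample space.

\begin{lemma}\label{lem:doubling}
Suppose that for every $k\ge1$ the space $\sZ$ has a Borel partition into $M_k$ sets of diameter at most $2^{-k}$, and that $g_k\in\N$ satisfies $\alpha(g_k)\le(e^5M_k)^{-2^k}$. Then every Lipschitz robust $S_n$ satisfies
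\[
\tau(S_n)\le\sqrt{\frac2n}\,\Big(1+\sum_{k=1}^{\lceil\log_2n\rceil}2^{-k/2}(g_k+3)\Big).
\]
\end{lemma}

\pf{Proof} Call a function $f$ of finitely many observations admissible if $|f(z)-f(z')|\le\sum_id_\sZ(z_i,z_i')$. Let $t_k$ be the maximum of $2^{k/2}$ and the supremum of $\tau(f)$ over all admissible functions of at most $2^k$ consecutive observations. Then $t_0=1$. It suffices to prove
\begin{equation}\label{eq:rec}
t_k\le\sqrt2\,t_{k-1}+g_k+3,
\end{equation}
because the assertion follows by dividing by $2^{k/2}$ and summing.

Let $f$ be an admissible function of $l=2^k$ consecutive observations. Let $X'$ be the first half of them. Let $X''$ consist of those in the second half whose distance in time from $X'$ is at least $g_k$; it may be empty. Replace the remaining arguments of $f$ by a fixed point of $\sZ$. This gives an admissible function $f_1(X',X'')$ with $|f-f_1|\le g_k$. Next replace each argument of $f_1$ by a fixed representative of its cell in the $k$-th partition. This gives $f_2$ with $|f_1-f_2|\le1$.

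Let $P$ be the joint law of $(X',X'')$ and $Q$ the product of its two marginals. The function $f_1$ is admissible in $X''$, and its integral over $X''$ is admissible in $X'$. Integrating successively gives $\tau_Q(f_1)\le\sqrt2\,t_{k-1}$. Thus
\[
\tau_Q(f_2)\le\sigma:=\sqrt2\,t_{k-1}+1,\qquad\text{and}\qquad\sigma^2\ge l.
\]
There are at most $M_k^l$ sequences of cells, and the probabilities of each under $P$ and $Q$ differ by at most $\alpha(g_k)$. So the laws of $f_2$ under $P$ and $Q$ have total variation distance at most $e^{-5l}$. The range of $f_2$ has diameter at most $l$, so the two means differ by at most $le^{-5l}$.

Let $H_P$ and $H_Q$ be the moment generating functions of $f_2$ under the two laws, each after centring. Both have value $1$ and derivative $0$ at the origin. For $|\lambda|\le2$ the function $x\mapsto x^2e^{\lambda x}$ on $[-l,l]$ is bounded by $l^2e^{2l}$, and its derivative is bounded by $4l^2e^{2l}$. Therefore $|H_P''(\lambda)-H_Q''(\lambda)|\le5l^3e^{-3l}\le1$, and
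\[
H_P(\lambda)\le e^{\lambda^2\sigma^2/2}+\lambda^2/2\le e^{\lambda^2(\sigma^2+1)/2},\qquad|\lambda|\le2 .
\]
For $|\lambda|>2$ we have $H_P(\lambda)\le e^{|\lambda|l}\le e^{\lambda^2\sigma^2/2}$. Hence $\tau_P(f_2)\le\sigma+1$ and $\tau(f)\le\sigma+g_k+2$. This proves \eqref{eq:rec}.\qed

Let $\nu(x)=\#\{m:\varphi(m)\le x\}$. For $K\in\N$ we have $\varphi(Km)\ge K\varphi(m)$, and hence $\nu(Kx)+1\le K(\nu(x)+1)$. Since $\Lambda(x)$ is the sum of the first $\nu(x)+1$ terms of a nonincreasing sequence,
\begin{equation}\label{eq:Lambda}
\Lambda(Kx)\le K\Lambda(x).
\end{equation}

\pf{Proof of Theorem \ref{th:finite}(a)} Take $M_k=|\sZ|$ and $g_k=10(\nu(2^k)+1)$. Then $\varphi(g_k)\ge10\cdot2^k$ and $|\sZ|^{10}\ge e^5|\sZ|$, so Lemma \ref{lem:doubling} applies. For each $m$, the sum of $2^{-k/2}$ over all $k$ with $2^k\ge\varphi(m)$ is at most $4\varphi(m)^{-1/2}$. Interchanging the summations gives $\tau(S_n)\le Cn^{-1/2}\Lambda(2n)$ with an absolute constant $C$. Now use \eqref{eq:Lambda}.\qed

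All lower bounds rest on the following \emph{checksum process}. Let $q$ be a prime and $\Fq$ the field with $q$ elements. Let $U_t,V_t,Y_t^\circ$, $t\in\mathbb Z$, be independent and uniform on $\Fq$. To a finite interval $I\subset\mathbb Z$ we attach a checksum
\[
h_I=\sum_{t\in I}a_{I,t}V_t+\sum_{t,u\in I,\ t<u}b_{I,t,u}U_tU_u
\]
with nonrandom coefficients in $\Fq$. Coefficients with an index outside $I$ are zero. Let $\cT$ be a random family of intervals of bounded length, independent of $(U,V,Y^\circ)$. We always require that the left endpoints of distinct members of $\cT$ differ by at least $20$, and likewise the right endpoints. Define
\[
X_t=(U_t,V_t,Y_t)\in\Fq^3,\qquad Y_t=\begin{cases}h_I,&\text{if }t=\min I\text{ for some }I\in\cT,\\ Y_t^\circ,&\text{otherwise.}\end{cases}
\]
The two parts of $h_I$ serve different purposes. If time is cut deep inside $I$, the quadratic part hides the constraint from all product events. If it is cut near an end of $I$, the linear part lets the unobserved variables in the gap erase the constraint.

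To make this precise, fix $m\ge2$ and a number $W\ge\max(160,m)$, and put $g=m-1$. The past is $(-\infty,-g]$, the gap is $G=\{1-g,\dots,0\}$, and the future is $[1,\infty)$. We use the following notation.
\begin{itemize}
\item $\cT_-$ and $\cT_+$ consist of the members of $\cT$ contained in $(-\infty,0]$ and in $[1,\infty)$, respectively.
\item $\cC$ consists of the members of $\cT$ which contain both $-g$ and $1$. The depth of $I\in\cC$ is $\min(1-\min I,\ \max I)$.
\item For $\theta\in\Fq^{\cC}\setminus\{0\}$, let $w(\theta)$ be the largest depth of an interval with $\theta_I\ne0$. Let $B_\theta$ be the matrix $(\sum_I\theta_Ib_{I,t,u})_{t\le0<u}$.
\item $\cJ$ consists of the members of $\cT$ which contain $-g$, except for those in $\cC$ of depth at least $W$.
\end{itemize}
At most $2+w/10$ members of $\cC$ have depth at most $w$. Consequently,
\begin{equation}\label{eq:count}
\#\{\theta:\ w(\theta)=w\}\le q^{2+w/10}.
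\end{equation}
Moreover,
\begin{equation}\label{eq:windows}
I\in\cJ\quad\Longrightarrow\quad\min I\in(1-W,-g]\quad\text{or}\quad\max I\in[-g,W).
\end{equation}
These two windows contain at most $W$ and $2W$ integers, respectively.

\begin{lemma}\label{lem:checks}
Assume that $\cT_-$ and $\cT_+$ are independent and that almost surely the following two conditions hold.
\begin{enumerate}
\item[(R)] If $w(\theta)\ge W$, then $\rank B_\theta\ge w(\theta)/2$.
\item[(L)] If $c\in\Fq^{\cJ}$ and $\sum_{I\in\cJ}c_Ia_{I,t}=0$ for all $t\in G$, then $c_I=0$ for all $I\in\cJ\cap\cC$.
\end{enumerate}
Then $|\Pr(A\cap B)-\Pr(A)\Pr(B)|\le q^{-W/10}$ for all $A\in\sigma(X_t,t\le-g)$ and $B\in\sigma(X_t,t\ge1)$.
\end{lemma}

\pf{Proof} Condition on $\cT$. A member of $\cT$ outside $\cT_-\cup\cT_+\cup\cC$ has its left endpoint in $G$ and affects neither the past nor the future. Let $f_-$ be the indicator of $A$ evaluated on the process in which only the checksums of $\cT_-$ are inserted. It is a function of $(U_t,V_t,Y_t^\circ)_{t\le0}$. The indicator $f_+$ of $B$ is a function of $(U_t,V_t,Y_t^\circ)_{t\ge1}$. Inserting the checksums of $\cC$ is the same as weighting the law of $(U,V,Y^\circ)$ with the density
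\[
\prod_{I\in\cC}q\,1\{Y^\circ_{\min I}=h_I\}=\sum_{\theta\in\Fq^\cC}\chi_\theta,\qquad
\chi_\theta=e_q\Big(\sum_{I\in\cC}\theta_I(h_I-Y^\circ_{\min I})\Big),
\]
where $e_q(x)=\exp(2\pi ix/q)$. Thus
\[
\Pr(A\cap B\mid\cT)=\sum_\theta\E[f_-f_+\chi_\theta\mid\cT].
\]
The term $\theta=0$ equals $\E[f_-\mid\cT]\,\E[f_+\mid\cT]$. Its first factor depends only on $\cT_-$ and its second only on $\cT_+$. Its expectation is therefore $p_Ap_B$, where $p_A=\E f_-$ and $p_B=\E f_+$.

Let $\theta\ne0$ and $w(\theta)<W$. The function $f_-$ depends on $(V_t)_{t\in G}$ only through the linear forms $\sum_{t\in G}a_{I,t}V_t$ with $I\in\cJ\setminus\cC$. By (L), the form $\sum_{t\in G}\sum_I\theta_Ia_{I,t}V_t$ is not in their span. So there is $v\in\Fq^G$ on which all the former vanish and the latter does not. Translation of $V$ by $v$ preserves the measure, $f_-$ and $f_+$, and it multiplies $\chi_\theta$ by a constant different from $1$. Hence the term is zero.

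Let $w(\theta)\ge W$. The character $\chi_\theta$ is the product of a function of the variables at times $t\le0$, a function of those at times $t\ge1$, and $e_q(x^{\top}B_\theta y)$. Here $x$ and $y$ list the finitely many relevant $U_t$ with $t\le0$ and $t\ge1$. After integrating out all other variables, the term has the form $\E[F_1(x)F_2(y)e_q(x^\top B_\theta y)]$ with $|F_1|,|F_2|\le1$. By the Cauchy--Schwarz inequality its squared modulus is at most
\[
\E_x\big|\E_yF_2(y)e_q(x^\top B_\theta y)\big|^2\le\Pr(B_\theta y=B_\theta y')=q^{-\rank B_\theta},
\]
where $y'$ is an independent copy of $y$. By (R), the term has modulus at most $q^{-w(\theta)/4}$.

Together with \eqref{eq:count} this gives
\[
|\Pr(A\cap B)-p_Ap_B|\le\sum_{w\ge W}q^{2-3w/20}\le11\,q^{2-3W/20}=:\eta .
\]
Taking $A$ or $B$ to be the whole space gives $|\Pr(A)-p_A|\le\eta$ and $|\Pr(B)-p_B|\le\eta$. The assertion follows from $3\eta\le q^{8-3W/20}\le q^{-W/10}$.\qed

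\pf{Proof of Theorem \ref{th:finite}(b)} Fix $n$ and put $\psi(m)=\varphi(m)/m$.

\emph{Step 1: the intervals.} For $r\in\{1,2,4,\dots\}$ let $s(r)$ be the smallest power of two which is at least $4000\,\psi(32r)$. Then $r\,s(r)\le250\,\varphi(32r)$. Consider those $r$ with $\varphi(32r)\le n/1000$, and for each value of $s(r)$ keep only the largest of them. We obtain pairs $(r_j,s_j)$ of powers of two, strictly increasing in both coordinates, with $r_js_j\le n/4$.

For a fixed value of $s$, the numbers $\sqrt{r/s}$ form a geometric progression. Also
\[
\sqrt{r/s(r)}\ge\frac{r}{\sqrt{250\,\varphi(32r)}}\ge\frac1{32\sqrt{250}}\sum_{32r\le m<64r}\varphi(m)^{-1/2}.
\]
With \eqref{eq:Lambda} it follows that, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:levels}
\sum_j\sqrt{r_j/s_j}\ \ge\ c_1\big(\Lambda(n/1000)-32\big)\ \ge\ c_1\big(\Lambda(n)/1000-32\big).
\end{equation}
If $\Lambda(n)\le64000$, the mean of independent fair bits proves the assertion. So we may assume that the right-hand side of \eqref{eq:levels} is at least $c_1\Lambda(n)/2000$.

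The intervals of level $j$ are all $[p,p+2r_js_j]\subset[1,n]$ for which $p$ is an odd multiple of $s_j$. There are at least $n/(8s_j)$ of them. Let $\cI$ be the family of the intervals of all levels. The left endpoints of the intervals of level at least $j$ are distinct multiples of $s_j$, and so are their right endpoints. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs and put
\[
\cT=\Big\{I\in\cI:\ \sum_{t\in I}\varepsilon_t>0\Big\}.
\]
For every cut of the time axis, the members of $\cT$ to its left are independent of those to its right.

\emph{Step 2: mixing.} Choose all coefficients $a_{I,t}$ and $b_{I,t,u}$, $I\in\cI$, independently and uniformly. We claim that, with probability tending to one as $q\to\infty$, (R) and (L) hold for the whole family $\cI$, for every $m\ge10$ with $W=160\,\varphi(m)$, and for every position of the origin. They then hold for every subfamily. Both conditions are void if $\cC$ is empty, so only finitely many pairs of an origin and a value of $m$ matter, and it suffices to treat one pair.

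If $w(\theta)=w$, the $w\times w$ submatrix of $B_\theta$ with rows $1-w,\dots,0$ and columns $1,\dots,w$ is uniformly distributed. If its rank is less than $w/2$, then fewer than $w/2$ of its rows span all the others. This has probability at most $2^wq^{-w^2/4}$. By \eqref{eq:count}, condition (R) fails with probability at most $\sum_{160\le w\le n}2^wq^{2+w/10-w^2/4}$, which tends to zero.

For (L) we count $\cJ$. At most $r_j+1$ intervals of level $j$ contain a given point. So the levels with $r_j\le g/16$ contribute at most $g/4$ members. Let $j$ be the first level with $r_j>g/16$, if there is one. Then $m\le2g<32r_j$, and hence $W\le320\,g\,\psi(32r_j)\le0.08\,g\,s_j$. By \eqref{eq:windows}, the levels from $j$ on contribute at most $3W/s_j+2\le g/4+2$ members. Since $g\ge9$, we get $|\cJ|<g$. If $c\in\Fq^\cJ$ has a nonzero coordinate in $\cC$, then $(\sum_Ic_Ia_{I,t})_{t\in G}$ is uniform on $\Fq^G$. So (L) fails with probability at most $q^{|\cJ|-g}\le1/q$. This proves the claim.

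For each large $q$ we fix coefficients as in the claim. By Lemma \ref{lem:checks}, the process $(X_t)_{t\in\N}$ has $\alpha(m)\le q^{-16\varphi(m)}$ for $m\ge10$. It satisfies \eqref{eq:class} with $\sZ=\Fq^3$.

\emph{Step 3: the estimator.} For $x\in\sZ^n$ let $N(x)$ be the number of $I\in\cI$ for which the equation $Y_{\min I}=h_I$ holds in $x$. Write $\Ham$ for the Hamming distance, and put
\[
f(x)=\max_{x'\in\sZ^n}\big(N(x')-3\Ham(x,x')\big),\qquad S_n=\frac{f}{3n}.
\]
Then $S_n$ is Lipschitz robust, and $|\cT|\le f(X)\le n$ for $X=(X_1,\dots,X_n)$.

Suppose that $f(X)>|\cT|$. Then there is $x'$ which differs from $X$ on a set $D$ of $k\ge0$ times and satisfies the equations of at least $3k+1$ intervals outside $\cT$. At least $2k+1$ of these intervals have their left endpoint outside $D$. Condition on $(U,V,\cT)$, and fix $D$, these $2k+1$ intervals, and one of the $q^{2k}$ possible new values of $(U_t,V_t)_{t\in D}$. The equations then prescribe $2k+1$ independent uniform variables $Y_t^\circ$. A union bound gives
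\[
\Pr\big(f(X)\ne|\cT|\big)\le4^n/q .
\]
Hence $\Var f(X)\to\Var|\cT|$ as $q\to\infty$.

Finally, by the Cauchy--Schwarz inequality and Khintchine's inequality,
\[
\sqrt{n\Var|\cT|}\ \ge\ \Cov\Big(|\cT|,\sum_{t=1}^n\varepsilon_t\Big)=\frac12\sum_{I\in\cI}\E\Big|\sum_{t\in I}\varepsilon_t\Big|\ \ge\ \frac12\sum_j\frac{n}{8s_j}\sqrt{r_js_j}.
\]
By Step 1 the last expression is at least $c_1n\Lambda(n)/32000$. A sufficiently large $q$ gives the assertion.\qed

\subsection{Proofs of Section \ref{sec:cube}}

\pf{Proof of Theorem \ref{th:cube}(a)} Lemma \ref{lem:doubling} applies with $M_k=2^{kd}$ and $g_k=\lceil C(k2^k)^{1/\gamma}\rceil$, where $C$ depends only on $A,a,\gamma$ and $d$. In each of the three cases, the sum of $k^{1/\gamma}2^{k(1/\gamma-1/2)}$ over $k\le\lceil\log_2n\rceil$ is $O(\sqrt n\,v_n)$.\qed

For the lower bounds we need a stationary checksum process whose alphabet does not grow with the length of the checksums.

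\begin{lemma}\label{lem:stationary}
There is an absolute constant $q_0$ with the following property. Let $1\le\gamma<2$, let $q\ge q_0$ be prime and let $r\in\N$. Put $s=\lceil10^5r^{\gamma-1}\rceil$ and $n=40rs$. Then there are a stationary process $(X_t)$ with values in $\Fq^3$ and a set $F\subset(\Fq^3)^n$ with $|F|\le nq^{3n-r}$ such that
\begin{enumerate}
\item[(i)] $\alpha(m)\le q^{-16m^\gamma}$ for all $m\ge10$;
\item[(ii)] $\Pr((X_1,\dots,X_n)\in F)\ge1/8$;
\item[(iii)] the law of $(X_1,\dots,X_n)$ is at least $1/64$ times the uniform law.
\end{enumerate}
\end{lemma}

\pf{Proof} Put $L=20rs=n/2$. Mark each integer independently with probability $1/L$. Retain a mark at $t$ if there is no mark in $(t,t+3L/4]$. A retained mark $t$ gives a cluster of $r$ intervals
\[
[p,p+L-1],\qquad p=t,\ t+s,\ \dots,\ t+(r-1)s .
\]
Let $\cT$ be the union of all clusters. Left endpoints within a cluster differ by less than $L/20$, and left endpoints from different clusters differ by more than $7L/10$. For $I=[p,p+L-1]$ put
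\[
h_I=\sum_{i=0}^{L-1}a_iV_{p+i}+\sum_{i=0}^{L/2-1}U_{p+i}U_{p+L-1-i},
\]
where the vector $a\in\Fq^L$ will be chosen below. The resulting checksum process is stationary.

We verify the assumptions of Lemma \ref{lem:checks} for $m\ge10$ and $W=160m^\gamma$. The family $\cT_-$ is determined by the marks at times at most $1-L/4$, and $\cT_+$ by the marks at times greater than $1-L/20$. So they are independent.

\emph{Condition (R).} A member of $\cC$ with left endpoint $p$ has depth $w_p=\min(1-p,\ p+L-1)\le L/2$. It contributes its coefficient $\theta_p$ to $B_\theta$ at the positions
\[
(p+i,\ p+L-1-i),\qquad0\le i<w_p .
\]
Different clusters therefore use disjoint sets of rows. Take a cluster in which the depth $w(\theta)$ is attained. Let $p'$ and $p''$ be the smallest and the largest left endpoint in this cluster with a nonzero coefficient.

Each interval contributes to a single antidiagonal, and these antidiagonals are ordered like the left endpoints. Hence, for $p\in\{p',p''\}$, the submatrix with rows $p+i$ and columns $p+L-1-i$, $0\le i<w_p$, is triangular with diagonal entries $\theta_p\ne0$. Thus $\rank B_\theta\ge\max(w_{p'},w_{p''})$. If $p\mapsto w_p$ is monotone on $[p',p'']$, this maximum equals $w(\theta)$. Otherwise $[p',p'']$ contains the point where $w_p=L/2$, and the maximum is at least $L/2-L/20\ge w(\theta)/2$.

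\emph{Condition (L).} The members of $\cJ$ contain $-g$, so they come from at most two clusters. By \eqref{eq:windows}, their left endpoints lie in two fixed windows with at most $2W$ integers each. In each window, the left endpoints from one cluster form a possibly empty progression with difference $s$. So there are at most $(3W)^8$ possibilities for $\cJ$, and
\[
|\cJ|\le\min(2r,\ 4W/s+2).
\]
If $g\ge4r$, the first bound gives $|\cJ|\le g/2$. Otherwise $m\le4r$, so that $4W/s\le2560\,m/10^5\le g/4$, and again $|\cJ|\le g/2$.

Now let $a$ be uniformly random. Fix $m$, a possible $\cJ$, and $c\in\Fq^\cJ$ with a nonzero coordinate in $\cC$. Let $p^*$ be the largest left endpoint with a nonzero coefficient. Its interval belongs to $\cC$ and hence contains $G$. For $t\in G$, the equation $\sum_Ic_Ia_{I,t}=0$ involves $a_{t-p^*}$ with a nonzero coefficient, and otherwise only entries of $a$ with a larger index. The $g$ equations are therefore linearly independent, and they all hold with probability $q^{-g}$. The probability that (L) fails for some $m\ge10$ and some possible $\cT$ is thus at most
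\[
\sum_{m\ge10}(480m^2)^8q^{-(m-1)/2}.
\]
This is less than $1$ for $q\ge q_0$. We fix a vector $a$ for which (L) never fails. Lemma \ref{lem:checks} and stationarity give (i).

Let $F$ be the set of words in which, for some $t\in[1,L/2]$, the equations $Y_{\min I}=h_I$ hold for all $r$ intervals of a cluster starting at $t$. These intervals lie in $[1,n]$. For each $t$ the equations determine $r$ of the $3n$ field elements from the others, so $|F|\le nq^{3n-r}$. There is at most one retained mark in $[1,L/2]$, and there is one with probability $\frac12(1-1/L)^{3L/4}\ge1/8$. This proves (ii). With probability $(1-1/L)^{3L}\ge1/64$ there is no mark in $(-L,2L]$. Given this event, $(X_1,\dots,X_n)$ is uniform, which proves (iii).\qed

To obtain a single process, we store processes of different scales in different digits. Let $D^1,D^2,\dots$ be independent stationary processes. Suppose that $D^j$ takes at most $M_j^d$ values, and identify these with points of $\{0,\dots,M_j-1\}^d$. Let $\beta_t^j$ be further independent variables, uniform on $\{0,1\}^d$. Define
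\begin{equation}\label{eq:digits}
Z_t=\sum_{j\ge1}\ell_j\,(4D_t^j+2\beta_t^j),\qquad\ell_j=\prod_{i\le j}(4M_i)^{-1}.
\end{equation}
This is a stationary process. It takes its values in the compact set $\cK\subset[0,1]^d$ of all possible sums of this form.

In each coordinate, the terms with index greater than $i$ add up to at most $\ell_i$. So two expansions which first differ at index $i$ represent numbers at distance at least $\ell_i$. In particular, each coordinate of $Z_t$ determines infinitely many independent fair bits, so the marginals are continuous. Moreover, $z\in\cK$ determines its digits $D^j(z)$, and
\begin{equation}\label{eq:sep}
D^j(z)\ne D^j(z')\quad\Longrightarrow\quad d_\sZ(z,z')\ge\ell_j .
\end{equation}

We use two standard facts. First, the coefficient $\alpha(m)$ of a countable family of independent processes is at most the sum of their coefficients, see \citet[Section 5]{Bradley2005}. Second, the Kolmogorov--Rogozin inequality, see \cite{Esseen1966}, states that $\kappa(\sum_i\xi_i;\delta)\le C(\sum_i(1-\kappa(\xi_i;\delta)))^{-1/2}$ for independent $\xi_i$, with an absolute constant $C$. In particular, if $\xi_1,\dots,\xi_j$ are independent and each takes each of the values $0$ and $\Delta>0$ with probability at least $1/128$, then
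\begin{equation}\label{eq:KR}
\kappa(\xi_1+\dots+\xi_j;\Delta/4)\le12\,Cj^{-1/2}.
\end{equation}

\pf{Proof of Theorem \ref{th:cube}(b)} Fix primes $q_j\ge\max(q_0,2^j)$. If $\gamma=1$, the ratio $n/r$ in Lemma \ref{lem:stationary} is a constant, and we also require $2^{n/r}\le q_j^{1/6}$. Let $D^j=(X^{j,1},\dots,X^{j,j})$ consist of $j$ independent copies of the process of Lemma \ref{lem:stationary}, with $q=q_j$ and a value $r=r_j$ chosen below. Define $(Z_t)$ by \eqref{eq:digits} with $M_j=q_j^{3j}$. The numbers $\ell_j$ do not depend on the $r_j$. For any choice of the $r_j$ and $m\ge10$,
\begin{equation}\label{eq:mixsum}
\alpha(m)\le\sum_jj\,q_j^{-16m^\gamma}\le\sum_jj\,2^{-14j}\,4^{-m^\gamma}\le\tfrac12\exp(-m^\gamma).
\end{equation}

Fix $j$, and omit it from $q$, $r$, $n$ and $F$. Put $\Delta=\lfloor r/6\rfloor$ if $\gamma=1$, and $\Delta=\lfloor r/(6\log_2n)\rfloor$ if $\gamma>1$. In both cases $\binom n\Delta\le q^{r/6}$. Define
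\[
T(x)=\min\big(\Delta,\ \Ham(x,F)\big),\qquad x\in(\Fq^3)^n .
\]
Under the uniform law, the event $T<\Delta$ has probability at most
\[
q^{-3n}\,|F|\binom n\Delta q^{3\Delta}\le nq^{-r/3}.
\]
This is at most $1/2$ for large $r$. By parts (ii) and (iii) of Lemma \ref{lem:stationary}, the variables $\xi_i=T(X_1^{j,i},\dots,X_n^{j,i})$, $i\le j$, then satisfy \eqref{eq:KR}. Put
\[
S_n=\frac{\ell_j}{jn}\sum_{i=1}^j\xi_i .
\]
By \eqref{eq:sep} this is a function on $\cK^n$ which satisfies \eqref{eq:lip}. Like every real Lipschitz function on a subset of a metric space, it extends to $\sZ^n$ with the same constant.

As $r\to\infty$, the sample size $n$ is of exact order $r^\gamma$. So $\Delta/n$ is of exact order $1$ if $\gamma=1$, and of exact order $n^{1/\gamma-1}/\log n$ if $\gamma>1$. We can therefore choose $r_j$ so large that in addition $n=n_j>n_{j-1}$ and $\delta_n\le\ell_j\Delta/(4jn)$. Then \eqref{eq:KR} gives $\kappa(S_{n_j};\delta_{n_j})\to0$. For all other sample sizes take $S_n=0$.\qed

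\pf{Proof of Theorem \ref{th:operator}(a)} Let $\mathcal D_k$ be the partition of $[0,1]^d$ into $2^{kd}$ dyadic cubes. Approximate a Lipschitz function by its values at the centres of the cubes, and telescope over $k$. For every $K\in\N$ this gives
\[
\dBL(\Pn,P)\le2^{1-K}+\sum_{k=1}^K2^{-k}\sum_{E\in\mathcal D_k}|\Pn(E)-P(E)| .
\]
We use a device from \citet[Chapter 1]{Rio2017}. Let $f_\varepsilon=\sum_{E\in\mathcal D_k}\varepsilon_E1_E$ with independent fair signs $\varepsilon_E$. For fixed signs, $|\Cov(f_\varepsilon(Z_1),f_\varepsilon(Z_{1+m}))|\le4\alpha(m)$. Averaging over the signs,
\[
\sum_{E\in\mathcal D_k}\Var\Pn(E)=\E_\varepsilon\Var\Big(\int f_\varepsilon\,d\Pn\Big)\le\frac1n\Big(1+8\sum_m\alpha(m)\Big).
\]
By the Cauchy--Schwarz inequality, $\E\,\dBL(\Pn,P)=O(2^{-K}+n^{-1/2}2^{K(d/2-1)})$. Choose $2^K$ of order $n^{1/d}$.\qed

\pf{Proof of Theorem \ref{th:operator}(b)} The empirical measure forgets the order of the observations, which is needed to verify a checksum. We therefore label the observations by a random walk on an expander graph. The walk seldom repeats a label, but it has only exponentially many paths.

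\emph{Step 1: the process.} For every $\lambda>0$ there is $K$ such that, for every square number $N$, some $K$-regular multigraph on $N$ vertices has the following property: apart from a simple eigenvalue $1$, all eigenvalues of its transition matrix lie in $[-\lambda,\lambda]$. One may take a fixed power of the Margulis--Gabber--Galil graphs, see \citet[Section 8]{HLW2006}.

We choose the parameters successively for $j=1,2,\dots$, and mostly omit the index $j$. Put $\lambda=16^{-j}$ and let $K$ be the corresponding degree. We use Lemma \ref{lem:stationary} with $\gamma=1$, so that $n=4\cdot10^6\,r$. Choose a prime $q\ge\max(q_0,2^j)$ with $(4K)^{n/r}\le q^{1/4}$. The large integer $r$ is chosen last. Let $N$ be a square in $[n/\lambda,4n/\lambda]$, and let $(\Gamma_t)$ be the stationary random walk on the graph with $N$ vertices. Put
\[
D^j=(\Gamma,X^{j,1},\dots,X^{j,j}),
\]
where the $X^{j,i}$ are copies of the process of Lemma \ref{lem:stationary}, and all components are independent. Define $(Z_t)$ by \eqref{eq:digits} with $M_j=\lceil(Nq^{3j})^{1/d}\rceil$. Then
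\begin{equation}\label{eq:cell}
\ell_j\ge c_j\,n^{-1/d},
\end{equation}
where $c_j>0$ depends on $j$ and on the earlier stages, but not on the present $r$. The $j$-th walk has mixing coefficients at most $16^{-jm}\le4^{-j}4^{-m}$. Adding these to the bound \eqref{eq:mixsum} gives $\alpha(m)\le e^{-m}$ for $m\ge10$.

\emph{Step 2: detection without the order.} Put $\Delta=\lfloor r/12\rfloor$. Let $\mathcal R$ be the family of all sets $\{(v_t,x_t):1\le t\le n\}$, where $(v_1,\dots,v_n)$ is a possible trajectory of the walk and $x\in F$. Then $|\mathcal R|\le NK^nnq^{3n-r}$. For $i\le j$ define
\[
\xi_i=\min\Big(\Delta,\ \min_{R\in\mathcal R}\#\{t\le n:\ (\Gamma_t,X_t^{j,i})\notin R\}\Big).
\]
Given $\Gamma$, these variables are independent, and each vanishes with probability at least $1/8$.

Call $\Gamma$ good if $\Gamma_1,\dots,\Gamma_n$ take at least $n-\Delta$ distinct values. For $u<t$ we have $\Pr(\Gamma_t=\Gamma_u)\le1/N+\lambda^{t-u}$. So the expected number of times $t\le n$ at which an earlier value is repeated is at most $3\lambda n$. Since $n/\Delta$ is bounded by an absolute constant for $r\ge12$, Markov's inequality shows that $\Gamma$ is good with probability $1-O(16^{-j})$.

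Fix a good $\Gamma$. If $\xi_i<\Delta$, there are $R\in\mathcal R$ and a set $J$ of $n-2\Delta$ times such that the labels $\Gamma_t$, $t\in J$, are distinct and $(\Gamma_t,X_t^{j,i})\in R$ for all $t\in J$. Let $k_t$ be the number of points of $R$ with first coordinate $\Gamma_t$. Then $\sum_{t\in J}k_t\le n$, and hence $\prod_{t\in J}k_t\le2^n$. If $(X_1^{j,i},\dots,X_n^{j,i})$ is replaced by a uniform word, the event $\xi_i<\Delta$ therefore has probability at most
\[
|\mathcal R|\cdot2^n\cdot2^nq^{-3(n-2\Delta)}\le Nn(4K)^nq^{-r/2}\le Nn\,q^{-r/4}.
\]
This is at most $1/2$ for large $r$. By Lemma \ref{lem:stationary}(iii), $\xi_i=\Delta$ has conditional probability at least $1/128$. So \eqref{eq:KR} holds conditionally on every good $\Gamma$, and consequently
\begin{equation}\label{eq:anti}
\kappa(\xi_1+\dots+\xi_j;\Delta/4)\le C'j^{-1/2}
\end{equation}
with an absolute constant $C'$.

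\emph{Step 3: the operator.} For $i\le j$ and $R\in\mathcal R$, let $\cK_{i,R}$ be the set of those $z\in\cK$ for which the pair of components of $D^j(z)$ corresponding to $(\Gamma,X^{j,i})$ is not in $R$. Put
\[
f_{i,R}(z)=\max\big(0,\ 1-d_\sZ(z,\cK_{i,R})/\ell_j\big),\qquad z\in[0,1]^d .
\]
By \eqref{eq:sep}, this function agrees on $\cK$ with the indicator of $\cK_{i,R}$. Its bounded Lipschitz norm is at most $2/\ell_j$. Hence
\[
S^{(j)}(Q)=\frac{\ell_j}{2j}\sum_{i=1}^j\min\Big(\frac\Delta n,\ \min_{R\in\mathcal R}\int f_{i,R}\,dQ\Big)
\]
is a Lipschitz statistical operator with values in $[0,1]$. So is $S=\sum_j2^{-j}S^{(j)}$.

At the sample size $n=n_j$ of stage $j$ we have
\[
S(\Pn)=\frac{2^{-j}\ell_j}{2jn}\sum_{i=1}^j\xi_i+\sum_{k\ne j}2^{-k}S^{(k)}(\Pn).
\]
The second sum is a function of the processes $D^k$, $k\ne j$. It is independent of the first, so adding it cannot increase the concentration function. By \eqref{eq:cell} and $\delta_n=o(n^{-1/d})$, we can choose $r$ so large that in addition $n_j>n_{j-1}$ and
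\[
\delta_n\le\frac{2^{-j}\ell_j}{2jn}\cdot\frac\Delta4 .
\]
Then \eqref{eq:anti} gives $\kappa(S(\mathbb P_{n_j});\delta_{n_j})\le C'j^{-1/2}\to0$.\qed

\pf{Proof of Corollary \ref{cor:boot}} Given the data, $S_n^*$ is a function of $\lceil n/b\rceil\le2n/b$ independent starting points. By \eqref{eq:lip}, changing one of them changes $S_n^*$ by at most $b/n$. The Efron--Stein inequality yields $\sigma_n^*(z)^2\le b/n$ for every $z$.

Choose $\delta_n\to0$ with $\sqrt{b/n}=o(\delta_n)$, and apply Theorem \ref{th:cube}(b) with $\gamma=1$. If $d\ge3$ and $b=o(n^{1-2/d})$, we can also arrange $\delta_n=o(n^{-1/d})$ and apply Theorem \ref{th:operator}(b) instead. In both cases $\kappa(S_n;\delta_n)\to0$ along a subsequence. Since $u\sigma_n^*\le\delta_n$ for large $n$, this proves (i).

By Chebyshev's inequality, every translate of the bootstrap law gives mass at least $1-b/(n\delta_n^2)$ to some interval of length $2\delta_n$. The law of $S_n$ gives this interval mass at most $\kappa(S_n;\delta_n)$. The two distribution functions therefore have supremum distance at least
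\[
\tfrac12\big(1-b/(n\delta_n^2)-\kappa(S_n;\delta_n)\big),
\]
which proves (ii).\qed

\end{document}
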